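# A GOLDEN RATIO ALGORITHM WITH A DELAYED WEIGHT AND NO BOUND ON STEPSIZE RATIOS FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Liu and Yang let the averaging weight of the golden ratio algorithm depend on the ratio of two consecutive stepsizes. Their stepsizes converge, so this dependence disappears in the limit. We ask whether such a weight can compensate for arbitrary jumps of the stepsize, and show that the answer depends on which ratio is used. We apply a limiting case of their formula one iteration later. Under the usual convexity and continuity assumptions, the method then converges weakly on solvable pseudomonotone equilibrium problems with Lipschitz-type constant $c$, for all stepsizes $\lambda_n\le 1/(4c)$ that are bounded away from zero. In finite dimension, the averaged iterates converge to a solution on all such problems if and only if $\sum\lambda_n(2\lambda_{n-1}-\lambda_n)_+=\infty$, under the same upper bound. In contrast, every rule that computes the weight from finitely many of the other ratios fails on a plane rotation for some periodic stepsizes, however far they are scaled down. We also prove convergence rates and give a self-adaptive variant, which may withdraw a step and whose stepsize increments need not be summable or bounded.

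*Keywords:* equilibrium problem; golden ratio algorithm; pseudomonotone bifunction; non-monotone stepsize; variational inequality

*MSC 2020:* 47J25, 65K10, 65K15, 90C33

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f\colon C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem asks for $x^*\in C$ with

$$f(x^*,y)\ge0\quad\forall\,y\in C.\tag{1.1}$$

Its solution set is $\mathrm{EP}(f)$. Golden ratio algorithms solve (1.1) with one strongly convex program per iteration:

$$y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n),\qquad x_{n+1}=(1-\delta_{n+1})y_{n+1}+\delta_{n+1}x_n.\tag{1.2}$$

We call $\delta_n\in[0,1]$ the weight and write $r_n=\lambda_n/\lambda_{n-1}$.

Malitsky [6] introduced (1.2) for variational inequalities, with $\delta_n\equiv1/\varphi$, where $\varphi=(1+\sqrt5)/2$. His adaptive version has a constant weight $\delta$ and requires $r_n\le\delta+\delta^2<2$. Alacaoglu, Böhm and Malitsky [1] removed its upper bound on $\lambda_n$ and kept the bound on $r_n$. Recently, Soe, Tam and Vetrivel [8] determined the exact range $(1/3,1)$ of constant weights. They also gave an adaptive rule for this range, again with a fixed finite growth factor.

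For equilibrium problems with Lipschitz-type constant $c$, Vinh [9] treated constant stepsizes up to $\varphi/(4c)$. Non-increasing adaptive stepsizes were used in [4], [10]. Yin, Liu and Yang [11] allowed $\lambda_{n+1}\le\lambda_n+p_n$ with $\sum p_n<\infty$, and made the weight respond to the stepsizes:

$$\delta_{n+1}=h(\theta r_{n+1}),\qquad h(r)=\min\Big\{1,\frac{\sqrt{1+4r}-1}2\Big\},\qquad \tfrac12<\theta<1.\tag{1.3}$$

(We write the weight as the root of the quadratic equation used in the proof of Theorem 3.1 in [11].) In their method $r_n\to1$, and the analysis uses only the limit of the weights. It is therefore natural to ask: *can a weight computed from stepsize ratios remove all restrictions on those ratios?*

We show that it can. Rule (1.3) does not achieve this, but its case $\theta=1$ does once it is delayed by one iteration:

$$\delta_{n+1}=h(r_n).\tag{1.4}$$

The reason is visible for an equation $F(x)=0$, where (1.2) gives

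$$y_n=x_n-\delta_n\lambda_{n-1}F(y_{n-1}),\qquad x_{n+1}=x_n-(1-\delta_{n+1})\lambda_nF(y_n).$$

The update must not be too long compared with the extrapolation before it. When $r_n$ is large, only $\delta_{n+1}$ can shorten the update.

Under the assumptions on $f$ made in [11], our results are as follows.

- With (1.4), weak convergence holds for every stepsize sequence in $(0,1/(4c)]$ that is bounded away from zero (Theorem 3.1). In finite dimension we find the exact condition that replaces the lower bound (Theorems 3.1 and 4.2).
- No rule that computes $\delta_{n+1}$ from finitely many ratios other than $r_n$ has this property, whatever upper bound is placed on the stepsizes (Theorem 4.3). This covers (1.3) and all constant weights.
- Rule (1.4) even tolerates a jump from stepsize zero, so an unsuccessful step can be withdrawn by setting its stepsize to zero. This gives a self-adaptive method with arbitrary increments $p_n$ (Theorem 3.3).

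The closest earlier result we know concerns the forward-reflected-backward method of Malitsky and Tam [7]. For monotone inclusions with an $L$-Lipschitz forward operator, it accepts arbitrary stepsizes in a compact subinterval of $(0,1/(2L))$. It subtracts a previous operator value, so its direct analogue for (1.1) has subproblems that need not be convex. For variational inequalities our upper bound is also $1/(2L)$. It is smaller than the constant-step bound of [6], [9] by the factor $\varphi$. Our series condition resembles those of Brézis and Lions [3] for the proximal point method and of Hsieh et al. [5] for the extragradient method with two stepsizes.

Section 2 collects the tools. Section 3 contains the algorithms and their analysis. Section 4 treats variational inequalities and proves the necessity statements, and Section 5 gives examples.

## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is called

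(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *strongly pseudomonotone* with modulus $\gamma>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

The *Lipschitz-type condition* with constant $c>0$ is

$$f(x,z)-f(x,y)-f(y,z)\le c(\|x-y\|^2+\|y-z\|^2)\quad\forall\,x,y,z\in C.\tag{2.1}$$

In the notation of [11], $c=\max\{c_1,c_2\}$. For a convex lower semicontinuous $\psi\colon C\to\mathbb R$ and $\lambda\ge0$, the point $\operatorname{prox}_{\lambda\psi}(x)$ minimizes $\lambda\psi+\frac12\|\cdot-x\|^2$ over $C$. We write $a_+=\max\{a,0\}$.

**Lemma 2.1** ([2]). *If $y=\operatorname{prox}_{\lambda\psi}(x)$, then $\lambda(\psi(z)-\psi(y))\ge\langle x-y,z-y\rangle$ for all $z\in C$.*

**Lemma 2.2** (Opial, see [2]). *Let $\emptyset\ne S\subset\mathcal H$. If $\|x_n-u\|$ converges for each $u\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

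**Lemma 2.3.** *Let $0\le r<\infty$, $t=h(r)$ and $m=t(1-t^2)$. Then*

$$1-t=\frac{(2-r)_+}{2+t},\qquad m=(1-t)r<0.39.$$

*If $r\le\frac43$, then $t\le\frac45$ and $m\ge\frac3{10}\min\{1,r\}$.*

P r o o f. We have $t(1+t)=\min\{r,2\}$, which gives both identities. The maximum of $t(1-t^2)$ on $[0,1]$ is $2/(3\sqrt3)<0.39$. For $r\le\frac43$ we get $t\le\frac45$, and hence $m\ge\frac5{14}r(2-r)\ge\frac5{14}\cdot\frac89\min\{1,r\}$. □

## 3. Main results

We suppose throughout that $\mathrm{EP}(f)\ne\emptyset$, and use the conditions of [11]:

(A1) $f$ is pseudomonotone;

(A1′) $f$ is strongly pseudomonotone with modulus $\gamma$;

(A2) (2.1) holds;

(A3) each $f(x,\cdot)$ is convex and subdifferentiable on $C$;

(A4) each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

Zero stepsizes will be useful. We put $r_n=0$ if $\lambda_n=0$, and $r_n=\infty$ if $\lambda_{n-1}=0<\lambda_n$, with $h(\infty)=1$.

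**Algorithm 3.1.**

*Step 0.* Take $x_1=y_1\in C$. Put $\lambda_0=0$, $\Lambda=1/(4c)$ and $n=1$.

*Step 1.* Pick any $\lambda_n\in(0,\Lambda]$ and compute $y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n)$.

*Step 2.* Put $\delta_{n+1}=h(r_n)$ and $x_{n+1}=(1-\delta_{n+1})y_{n+1}+\delta_{n+1}x_n$. Increase $n$ by one and go to Step 1.

For constant stepsizes, $\delta_n=1/\varphi$ for $n\ge3$, which is the classical weight. For $n\ge1$ define

$$v_n=x_n-y_{n+1},\qquad d_n=y_{n+1}-y_n,\qquad w_n=(1-\delta_{n+1})\lambda_n,\qquad m_n=\delta_{n+1}(1-\delta_{n+1}^2),$$

$$Z_n=\tfrac12\min\{1,r_n\}\,(\|d_n\|^2-\|v_n\|^2)_+,$$

and put $v_0=0$, $Z_0=\delta_1=0$. Then $x_n-y_n=\delta_nv_{n-1}$ and $d_n=\delta_nv_{n-1}-v_n$. Lemma 2.3 gives $w_n=m_n\lambda_{n-1}$. With $g(t)=(1-t)(1-t^2)$, set

$$\Psi_n=g(\delta_n)\|v_{n-1}\|^2+\tfrac25Z_{n-1},\qquad \Gamma_n(z)=\|x_n-z\|^2+\Psi_n,\qquad E_n=m_n\|v_{n-1}\|^2+\Psi_n.$$

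Finally, for $n\ge2$ let

$$\Delta_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1}).$$

As in [6], [11], the main estimate starts from two consecutive proximal inequalities. These give no decrease when $r_n\ge2$, because then $x_{n+1}=x_n$. The truncated term $Z_n$ carries the estimate through any number of such iterations.

**Lemma 3.1.** *Assume* (A3). *Let* (1.2), (1.4) *be run from $x_1=y_1\in C$ with $\lambda_0=0$ and any stepsizes $\lambda_k\ge0$. Fix $n\ge1$. If $\lambda_{n-1}\lambda_n>0$, suppose that*

$$4\max\{\lambda_{n-2},\lambda_{n-1},\lambda_n\}\,\Delta_n\le\|d_{n-1}\|^2+\|d_n\|^2.\tag{3.1}$$

*Then*

$$\Gamma_{n+1}(z)\le\Gamma_n(z)+2w_nf(y_n,z)-\tfrac1{200}E_n\quad\forall\,z\in C.\tag{3.2}$$

*If moreover $\frac43<r_n<\infty$, then*

$$\|v_{n-1}\|^2\le36\Psi_n+22\|v_n\|^2.\tag{3.3}$$

P r o o f. If $\lambda_n=0$, then $v_n=0$ and $Z_n=0$. If $\lambda_{n-1}=0<\lambda_n$, then $x_n=y_n$, $d_n=-v_n$ and $\delta_{n+1}=1$. In both cases $x_{n+1}=x_n$ and $\Psi_{n+1}=w_n=m_n=0$, so (3.2) holds.

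Now let $\lambda_{n-1}\lambda_n>0$. We drop the index $n$ and mark the index $n-1$ by a prime. Put

$$q=\delta_n\in(0,1],\qquad t=\delta_{n+1},\qquad V=\|v\|^2,\qquad D=\|d\|^2,\qquad W=D-V,$$

and $s=\frac12\min\{r',1,1/r\}$. Since $qv'=v+d$,

$$2\langle v',d\rangle=\frac Wq+qV',\qquad -2\langle v,d\rangle=V+D-q^2V'.\tag{3.4}$$

Condition (3.1) says that $2\lambda_{n-1}\Delta_n\le s(D'+D)$, and the definition of $Z'$ gives $sD'\le sV'+Z'$. Apply Lemma 2.1 at iteration $n-1$ with $z=y_{n+1}$, and at iteration $n$ with $z=y_n$. With $X=2\langle v',d\rangle-s(V'+D)$, we obtain

$$X-Z'\le2\lambda_{n-1}f(y_n,y_{n+1})\le\frac2r\langle v,d\rangle.\tag{3.5}$$

For general $z\in C$, Lemma 2.1 at iteration $n$ reads

$$\langle v,x_n-z\rangle\ge V+\lambda_nf(y_n,y_{n+1})-\lambda_nf(y_n,z).$$

As $x_{n+1}=x_n-(1-t)v$, it follows that

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2wf(y_n,z)-(1-t^2)V-2wf(y_n,y_{n+1}).$$

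Using $w=m\lambda_{n-1}$, $1-t^2=g(t)+m$ and (3.5), we arrive at

$$\|x_{n+1}-z\|^2+g(t)V\le\|x_n-z\|^2+2wf(y_n,z)-m(V+X)+mZ'.\tag{3.6}$$

*Large ratios.* Let $r>\frac43$. We have $s\le1/(2r)$ and $q^2V'=\|v+d\|^2\le3V+\frac32D$. Hence (3.4) and (3.5) give

$$Z'\ge\frac Wq+(q-s)V'+\frac1r\Big(V+\frac D2-q^2V'\Big)\ge\frac Wq+\Big(q-\frac{q^2}2-s\Big)V'.\tag{3.7}$$

The last coefficient is non-negative. Indeed, for $q\ge\frac12$ we have $s\le\frac38\le q-\frac12q^2$. For $q<\frac12$ we have $s\le\frac12r'=\frac12q(1+q)\le q-\frac12q^2$.

If $q\ge\frac23$, then (3.7) yields $\frac5{72}V'\le Z'+\frac32V\le\frac52\Psi_n+\frac32V$. If $q<\frac23$, then $\frac5{27}V'\le g(q)V'\le\Psi_n$. This proves (3.3).

*The main estimate.* Let $r$ be arbitrary again, and put $\chi=\frac{15}4q-\frac52-q^2$. We claim that

$$m(V+X)+\big(\tfrac25-m\big)Z'-\tfrac25Z\ge m\chi V'+\tfrac1{200}Z'.\tag{3.8}$$

Note that $\frac25-m\ge\frac1{100}$ by Lemma 2.3.

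Suppose first that $W\le0$, so that $Z=0$. With $b=v'-v$ we have $d=b-(1-q)v'$. Therefore

$$V+2\langle v',d\rangle=\|b\|^2+(2q-1)V',\qquad sD\le\tfrac12D\le\|b\|^2+(1-q)^2V'.$$

Thus $V+X\ge(4q-\frac52-q^2)V'\ge\chi V'$, and (3.8) holds.

Suppose next that $W>0$. From (3.4), $q\le1$ and $s\le\frac12$ we get

$$V+X\ge\tfrac12(V+W)+\big(q-\tfrac12\big)V'.$$

Moreover, $W=q^2V'-2q\langle v',v\rangle\le\frac43q^2V'+3V$, so $\frac12V\ge\frac16W-\frac14q^2V'$. Since $q-\frac12-\frac14q^2-\chi=\frac14(1-q)(8-3q)\ge0$, we conclude that

$$V+X\ge\tfrac23W+\chi V'.$$

If $r\le\frac43$, Lemma 2.3 gives $\frac23mW\ge\frac15\min\{1,r\}W=\frac25Z$, and (3.8) follows. If $r>\frac43$, then $W=2Z$, and (3.7) gives $Z'\ge2Z$. The left side of (3.8) is then at least

$$m\chi V'+\big(\tfrac25-m\big)(Z'-Z)\ge m\chi V'+\tfrac1{200}Z'.$$

This proves the claim.

Combining (3.6) and (3.8), we find

$$\Gamma_{n+1}(z)\le\Gamma_n(z)+2wf(y_n,z)-(g(q)+m\chi)V'-\tfrac1{200}Z'.$$

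Direct expansion shows that $g(q)+\frac25\chi=q\big((q-\frac7{10})^2+\frac1{100}\big)$. Hence

$$g(q)+m\chi=\big(1-\tfrac52m\big)g(q)+\tfrac52m\big(g(q)+\tfrac25\chi\big)\ge\frac{g(q)+mq}{40}\ge\frac{g(q)+m}{200}.$$

The last inequality is clear for $q\ge\frac15$, while $g(q)>m$ for $q<\frac15$. This gives (3.2). □

**Remark 3.1.** Suppose that (A1) holds and that (3.2) is valid for all $n$. Under (A2) and (A3), the latter is true for Algorithm 3.1. For $u\in\mathrm{EP}(f)$ we have $f(y_n,u)\le0$. So $\Gamma_n(u)$ is non-increasing and

$$\sum_nE_n\le200\|x_1-u\|^2.$$

In particular, $\Psi_n\to0$ and $\|x_n-u\|$ converges. Also $\|x_{n+1}-x_n\|^2=(1-\delta_{n+1})^2\|v_n\|^2\le\Psi_{n+1}\to0$.

### 3.1. Weak convergence

**Lemma 3.2.** *Assume* (A3), (A4) *and a Lipschitz-type condition on each bounded subset of $C$. Suppose that along a subsequence $\lambda_{n-1}>0$, $x_n\rightharpoonup\bar x$, and $v_{n-1}$, $v_{n-1}/\lambda_{n-1}$, $d_{n-1}$ tend to zero. Then $\bar x\in\mathrm{EP}(f)$.*

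P r o o f. Along the subsequence, $y_n\rightharpoonup\bar x\in C$ and $y_{n-1}$ is bounded. Fix $y\in C$, and for $\tau\in(0,1)$ put $z=y_n+\tau(y-y_n)$. Convexity, the Lipschitz-type condition and Lemma 2.1 give

$$\tau f(y_n,y)\ge f(y_n,z)\ge\frac\tau{\lambda_{n-1}}\langle v_{n-1},y-y_n\rangle-c'\|d_{n-1}\|^2-c'\tau^2\|y-y_n\|^2,$$

with $c'$ independent of $n$ and $\tau$. Divide by $\tau$, pass to the limit using (A4), and let $\tau\to0$. We obtain $f(\bar x,y)\ge0$. □

Put $\pi_n=\lambda_n(2\lambda_{n-1}-\lambda_n)_+$.

**Theorem 3.1.** *Assume* (A1)–(A4), *and let $\{x_n\}$, $\{y_n\}$ be generated by Algorithm* 3.1.

(i) *If $\inf_{n\ge1}\lambda_n>0$, both sequences converge weakly to the same solution of* (1.1).

(ii) *If $\dim\mathcal H<\infty$ and $\sum\pi_n=\infty$, then $\{x_n\}$ converges to a solution of* (1.1).

P r o o f. (i) Let $\underline\lambda=\inf_{n\ge1}\lambda_n$ and $I=\{n\ge2\colon r_n\le\frac43\}$. Choose an integer $K\ge1$ with $(4/3)^K\ge\Lambda/\underline\lambda$. Any $K$ consecutive indices $n\ge2$ then include an element of $I$.

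For $n\in I$, Lemma 2.3 gives $m_n\ge3\underline\lambda/(10\Lambda)$, so $\|v_{n-1}\|^2$ is at most a fixed multiple of $E_n$. For $n\notin I$ we apply (3.3) repeatedly until an index in $I$ is reached. Thus there is a constant $M$ with

$$\|v_{n-1}\|^2\le M(E_n+\dots+E_{n+K})\quad\forall\,n\ge2.\tag{3.9}$$

By Remark 3.1, $v_n\to0$. Hence $d_n\to0$ and $x_n-y_n\to0$. Lemmas 3.2 and 2.2 finish the proof.

(ii) For $n\ge2$ put

$$\varrho_n^2=\frac{\|v_{n-1}\|^2}{\lambda_{n-1}^2}+\frac{\|d_{n-1}\|^2}{\Lambda^2}.$$

Since $\lambda_{n-1}/\Lambda\le\min\{1,r_{n-1}\}$, we have $\lambda_{n-1}^2\varrho_n^2\le2\|v_{n-1}\|^2+2Z_{n-1}$. Lemma 2.3 gives

$$\pi_n=(2+\delta_{n+1})\,m_n\lambda_{n-1}^2,\qquad\text{and therefore}\qquad\pi_n\varrho_n^2\le6E_n.\tag{3.10}$$

So $\sum\pi_n\varrho_n^2<\infty$, and $\varrho_n\to0$ along a subsequence. Along a further subsequence, $x_n$ converges to some $\bar x$, which is a solution by Lemma 3.2. Since $\|x_n-\bar x\|$ converges, its limit is zero. □

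### 3.2. Convergence rates

Put $T_N=\sum_{n\le N}w_n$. When $T_N>0$, put $\bar y_N=T_N^{-1}\sum_{n\le N}w_ny_n$.

**Theorem 3.2.** *Assume* (A2), (A3), *and consider Algorithm* 3.1.

(i) *If $f$ is monotone and $T_N>0$, then $f(z,\bar y_N)\le\|x_1-z\|^2/(2T_N)$ for all $z\in C$.*

(ii) *If* (A1′) *holds, $u$ is the solution and $\kappa=\min\{\gamma,c/100\}$, then $\|x_{N+1}-u\|^2\le e^{-\kappa T_N}\|x_1-u\|^2$.*

*If $\inf_{n\ge1}\lambda_n>0$, then $\liminf T_N/N>0$, and under* (A1′) *both $\{x_n\}$ and $\{y_n\}$ converge $R$-linearly to $u$.*

P r o o f. (i) Sum (3.2), use $f(z,y_n)\le-f(y_n,z)$, and apply the convexity of $f(z,\cdot)$.

(ii) We have $\kappa w_n=\kappa m_n\lambda_{n-1}\le m_n/400$ and $\|x_n-u\|^2\le2\|y_n-u\|^2+2\|v_{n-1}\|^2$. Hence

$$\kappa w_n\Gamma_n(u)\le2\gamma w_n\|y_n-u\|^2+\tfrac1{200}E_n.$$

Since $f(y_n,u)\le-\gamma\|y_n-u\|^2$, inequality (3.2) gives $\Gamma_{n+1}(u)\le(1-\kappa w_n)\Gamma_n(u)$.

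Finally, let the stepsizes be bounded away from zero. Then so is $w_n$ on the set $I$, which has bounded gaps. Thus $T_N$ grows linearly. Under (A1′), $E_n\le200\Gamma_n(u)$ decays geometrically, and by (3.9) so does $\|x_n-y_n\|$. □

### 3.3. Self-adaptive stepsizes with arbitrary increments

Lemma 3.1 uses only the computable inequality (3.1), and it allows zero stepsizes. This leads to a method that does not need $c$. Its treatment of a failed test is borrowed from backtracking. Every subproblem, successful or not, is counted as one iteration.

**Algorithm 3.2.**

*Step 0.* Take $x_1=y_1\in C$ and $\lambda_1>0$. Put $\lambda_0=0$, $\ell=\infty$ and $n=1$.

*Step 1.* Compute $y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n)$.

*Step 2.* Carry out the first of the following cases that applies.

- *Withdrawal:* $\lambda_{n-1}>0$ and $4\lambda_n\Delta_n>\|d_{n-1}\|^2+\|d_n\|^2$. Put $\lambda_{n+1}=\min\{\ell,\lambda_n/2\}$, and then overwrite $\lambda_n:=0$, $y_{n+1}:=x_n$.
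- *Jump:* $r_n>\frac43$. Put $\lambda_{n+1}=\lambda_n$.
- *Regular iteration:* put $\ell=\lambda_n$ and $\lambda_{n+1}=\lambda_n+p_n$, with any $p_n\ge0$.

*Step 3.* Put $\delta_{n+1}=h(r_n)$ and $x_{n+1}=(1-\delta_{n+1})y_{n+1}+\delta_{n+1}x_n$. Increase $n$ by one and go to Step 1.

**Theorem 3.3.** *Assume* (A1), (A3), (A4). *Assume also either* (A2), *or that $f(x,y)=\langle F(x),y-x\rangle$ with $F$ Lipschitz on bounded subsets of $C$. For every choice of the $p_n$, the sequence $\{x_n\}$ of Algorithm* 3.2 *converges weakly to a solution of* (1.1). *If $f$ is monotone, there is $\underline\lambda\in(0,\lambda_1]$ such that*

$$f(z,\bar y_N)\le\frac{9\|x_1-z\|^2}{\underline\lambda\,(N-n_0)}\qquad\forall\,z\in C,\quad N>n_0:=2+2\log_2(\lambda_1/\underline\lambda).$$

*Under* (A2) *one can take $\underline\lambda=\min\{\lambda_1,1/(8c)\}$, independently of the $p_n$.*

P r o o f. The stepsizes do not decrease between withdrawals. So whenever the final values satisfy $\lambda_{n-1}\lambda_n>0$, the maximum in (3.1) is $\lambda_n$, and (3.1) holds. Hence (3.2) and Remark 3.1 apply.

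We first show that

$$\|x_k-y_k\|^2\le\|v_{k-1}\|^2\le14E_k\quad\text{if iteration $k$ is not withdrawn.}\tag{3.11}$$

If $k$ is regular, then $1\le r_k\le\frac43$ and $m_k\ge\frac3{10}$. If $k$ is a jump, then $k-1$ is not. So either $v_{k-1}=0$, or $k-1$ is regular and $g(\delta_k)\ge g(\frac45)>\frac1{14}$. This proves (3.11).

Next we find $\underline\lambda\in(0,\lambda_1]$ such that only trial stepsizes greater than $2\underline\lambda$ are withdrawn. Under (A2) the stated value works. In the other case, consider an iteration with $0<\lambda_{n-1}\le\lambda_n\le1$, where $\lambda_n$ is the trial value. The sequence $\{x_k\}$ is bounded, and by (3.11) the point $y_{n-1}$ lies in a fixed bounded set. Moreover,

$$\|y_n-x_{n-1}\|\le\|F(y_{n-1})\|,\qquad\|y_{n+1}-x_n\|\le\|F(y_n)\|.$$

So the three tested points lie in a fixed bounded set, on which $F$ has a Lipschitz constant $L>0$. We may take $\underline\lambda=\min\{\lambda_1,\frac12,1/(4L)\}$. In both cases, induction shows that all trial stepsizes are at least $\underline\lambda$.

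Let $i$ be regular. If neither $i+1$ nor $i+2$ is regular, one of them is withdrawn. After that, the iterations come in pairs with a common trial stepsize: a jump from zero, followed by a regular iteration or a withdrawal. The stepsize of the first pair is at most $\lambda_i$, and it is at least halved after each withdrawal. Therefore the next regular index $j$ exists, and

$$j-i\le4+2\log_2(\lambda_i/\underline\lambda)\le4\lambda_i/\underline\lambda.$$

In the same way, the first regular index is at most $n_0$. Lemma 2.3 gives $w_i\ge\frac29\lambda_i$ for regular $i$. Summing over the regular $i\le N$, we get $T_N\ge\underline\lambda(N-n_0)/18$. The rate now follows as in Theorem 3.2 (i).

For regular $n$, neither $n$ nor $n-1$ is withdrawn. By (3.11), $v_{n-1}\to0$ and $d_{n-1}=x_{n-1}-y_{n-1}-v_{n-1}\to0$ along the regular indices. By Lemma 3.2, all weak cluster points of $x_n$ along these indices are solutions. Among the iterations $i,\dots,j-1$ above, only $i$ and $i+1$ can change $x_n$. Since $x_{n+1}-x_n\to0$, the whole sequence has no other weak cluster points. Lemma 2.2 completes the proof. □

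## 4. Application to variational inequalities and necessity of the conditions

Let $F\colon C\to\mathcal H$ be $L$-Lipschitz and $f(x,y)=\langle F(x),y-x\rangle$. Then (A3) holds, and (A2) holds with $c=L/2$. Algorithm 3.1 computes

$$y_{n+1}=P_C(x_n-\lambda_nF(y_n)),\qquad0<\lambda_n\le\frac1{2L}.$$

Write $S=\mathrm{EP}(f)$. As in [11], the *error bound* means that there are $\lambda,\sigma_1,\sigma_2>0$ such that

$$\operatorname{dist}(x,S)\le\sigma_1\|x-P_C(x-\lambda F(x))\|$$

whenever $x\in C$ and the norm on the right is at most $\sigma_2$.

**Theorem 4.1.** *In this setting, assume* (A1), *the error bound and $\inf_{n\ge1}\lambda_n>0$. Then the sequences $\{x_n\}$, $\{y_n\}$ of Algorithm* 3.1 *converge $R$-linearly to a solution.*

P r o o f. The vector $\zeta_n=v_{n-1}/\lambda_{n-1}+F(y_n)-F(y_{n-1})$ satisfies $\|\zeta_n\|\le2\varrho_n$, and $\zeta_n-F(y_n)$ is normal to $C$ at $y_n$. Hence

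$$\|y_n-P_C(y_n-\lambda F(y_n))\|\le2\lambda\varrho_n.$$

On the set $I$ from Theorem 3.1 we have $\pi_n\ge\frac23\underline\lambda^2$, so (3.10) gives $\varrho_n^2\le9E_n/\underline\lambda^2\to0$. Put $G_n=\operatorname{dist}(x_n,S)^2+\Psi_n$. The error bound and $\|x_n-y_n\|\le\Lambda\varrho_n$ give $G_n\le M'E_n$ for all large $n\in I$, with a constant $M'$.

By (3.2), $G_{n+1}\le G_n-E_n/200$ for all $n$. As $I$ has bounded gaps, $G_n$ and $E_n$ decay geometrically. Since $\|x_{n+1}-x_n\|^2\le G_{n+1}$ and $S$ is closed, $\{x_n\}$ converges $R$-linearly to a point of $S$. By (3.9), so does $\{y_n\}$. □

Our negative results use the classical rotation problem, which also appears in [8] and as Problem 5.3 in [11]:

$$C=\mathbb R^2,\qquad F=\omega J,\qquad J(a,b)=(-b,a),\qquad\omega>0.\tag{4.1}$$

This problem is monotone and has the single solution $0$. It satisfies (A1)–(A4) whenever $\omega\le2c$. Decreasing $\omega$ has the same effect as scaling all stepsizes down.

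**Lemma 4.1.** *Run* (1.2) *on* (4.1) *from $x_1=y_1\ne0$, with arbitrary weights $\delta_n\in[0,1]$ and stepsizes $\lambda_n\in(0,\bar\lambda]$. Let $\varepsilon=\omega\bar\lambda\le\frac18$ and $w_n=(1-\delta_{n+1})\lambda_n$. Then $x_n\ne0$ for all $n$, and for $n\ge2$*

$$\frac{\|x_{n+1}\|^2}{\|x_n\|^2}=1+\omega^2w_n\big[(1+O(\varepsilon))w_n-(2+O(\varepsilon))\delta_n\lambda_{n-1}\big],\tag{4.2}$$

*where the implied constants are absolute.*

P r o o f. We have $y_{n+1}=x_n-\omega\lambda_nJy_n$ and $x_{n+1}=x_n-\omega w_nJy_n$. If $\|y_n\|\le2\|x_n\|$, then $\|y_{n+1}\|\le\frac54\|x_n\|$ and $\|x_{n+1}\|\ge\frac34\|x_n\|$. By induction, these three inequalities hold for all $n$.

Thus $\|x_{n+1}-x_n\|$ and $\|x_{n+1}-y_{n+1}\|$ are at most $2\varepsilon\|x_n\|\le3\varepsilon\|x_{n+1}\|$. It follows that $y_n$ and $y_{n-1}$ lie within $7\varepsilon\|x_n\|$ of $x_n$. Since $\langle Jy_n,y_n\rangle=0$ and $x_n-y_n=\omega\delta_n\lambda_{n-1}Jy_{n-1}$,

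$$\|x_{n+1}\|^2=\|x_n\|^2+\omega^2w_n\big(w_n\|y_n\|^2-2\delta_n\lambda_{n-1}\langle y_n,y_{n-1}\rangle\big).$$

This gives (4.2). □

Part (i) of the next theorem is the converse of Theorem 3.1 (ii).

**Theorem 4.2.** *Let $0<\lambda_n\le\Lambda$, and run* (1.2) *on* (4.1) *from $x_1=y_1\ne0$ with $\omega$ sufficiently small. Then $\inf_n\|x_n\|>0$ in each of the following cases:*

(i) *the weights are given by* (1.4) *and $\sum\pi_n<\infty$;*

(ii) *the weights are arbitrary numbers in $[0,1]$ and $\sum\lambda_{n-1}\min\{\lambda_{n-1},\lambda_n\}<\infty$.*

P r o o f. For small $\omega$, the right side of (4.2) is at least

$$1-\omega^2w_n\big(3\lambda_{n-1}-\tfrac12w_n\big)\ge1-\omega^2\min\big\{3w_n\lambda_{n-1},\tfrac92\lambda_{n-1}^2\big\}>0.$$

In case (i), $w_n\lambda_{n-1}\le\pi_n/2$ by (3.10). In case (ii) we use $w_n\le\lambda_n$. In both cases the subtracted terms are summable, so the infinite product is positive. □

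**Remark 4.1.** If $\lambda_n\le\Lambda$ and $\inf r_n>0$, then $\sum\pi_n=\infty$ is equivalent to $\sum\lambda_n^2=\infty$. Indeed, $\pi_n\le\lambda_{n-1}^2$ always holds. Conversely, $\lambda_{n-1}^2\le\frac9{16}\lambda_n^2$ for $n\notin I$, so

$$\tfrac7{16}\sum_{n=2}^N\lambda_{n-1}^2\le\Lambda^2+\sum_{n\in I,\ n\le N}\lambda_{n-1}^2,$$

and $\pi_n\ge\frac23r_n\lambda_{n-1}^2$ on $I$. Hence, for such stepsizes, (1.4) succeeds on all finite-dimensional problems of our class whenever any choice of weights does.

We now show that the ratio used in (1.4) cannot be replaced by the others. Periodic stepsize sequences are extended to all integer indices.

**Theorem 4.3.** *Let $k\ge1$, let $\Theta\colon(0,\infty)^{2k}\to[0,1]$ be any function, and use in* (1.2) *the weights*

$$\delta_{n+1}=\Theta(r_{n-k},\dots,r_{n-1},\,r_{n+1},\dots,r_{n+k}).$$

*If $\Theta(1,\dots,1)=1$, then $\{x_n\}$ is constant for constant stepsizes. Otherwise there is a periodic sequence of positive stepsizes for which $\|x_n\|\to\infty$ on* (4.1), *for all sufficiently small $\omega$ and all $x_1=y_1\ne0$.*

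P r o o f. The first statement is clear, so let $\Theta(1,\dots,1)<1$. For periodic stepsizes the weights are periodic too. Put

$$Q=\sum w_n(w_n-2\delta_n\lambda_{n-1}),\tag{4.3}$$

where the sum runs over one period. By (4.2), each period changes $\log\|x_n\|^2$ by $\omega^2Q+O(\omega^3)$, uniformly in $n$. So it suffices to find a periodic sequence with $Q>0$. Suppose there is none. Then every periodic sequence satisfies

$$\sum w_n^2\le2\sum w_n\lambda_{n-1}.\tag{4.4}$$

For $a\in(0,\infty)^k$, $1\le j\le k+1$ and $0<\tau<1$, put $\eta_j(a,\tau)=1-\Theta(a,b)$. Here $b\in(0,\infty)^k$ has $j$th entry $\tau$ and all other entries $1$. For $j=k+1$, all entries of $b$ equal $1$. We prove by induction on $j$ that

$$\lim_{\tau\to0}\eta_j(a,\tau)=0\quad\forall\,a\in(0,\infty)^k.\tag{4.5}$$

Assume (4.5) for all indices smaller than $j$; for $j=1$ this assumes nothing. Fix $a$, and choose $\alpha_0,\dots,\alpha_k\in(0,1]$ with $\alpha_i/\alpha_{i-1}=a_i$. For $\beta\in(0,1)$, consider the period

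$$\beta\alpha_0,\dots,\beta\alpha_k,\ \underbrace{1,\dots,1}_{j},\ \underbrace{\tau,\dots,\tau}_{k}.$$

At the first entry of the middle block we have $w_n=\eta_j(a,\tau)$. This value does not depend on $\beta$, because $\Theta$ does not use $r_n=1/(\beta\alpha_k)$. At the $i$th entry of that block, $2\le i\le j$, we have $w_n=\eta_{j-i+1}(a^{(i)},\tau)$ for a vector $a^{(i)}$ that does not depend on $\tau$. For fixed $\beta$, these values tend to zero with $\tau$ by the induction hypothesis.

The product $w_n\lambda_{n-1}$ is at most $\beta$ on the first block and at the first entry of the middle block. On the last block it is at most $\tau$. Hence (4.4) gives

$$\limsup_{\tau\to0}\eta_j(a,\tau)^2\le2(k+2)\beta.$$

Letting $\beta\to0$ proves (4.5). For $j=k+1$ and $a=(1,\dots,1)$, statement (4.5) says that $\Theta(1,\dots,1)=1$, a contradiction. □

## 5. Examples

The following examples are exact calculations.

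**Example 5.1** (the effect of the delay). On problem (4.1), let the stepsizes alternate between $1$ and $4$, and use (1.3) with any $\theta\in[\frac12,1]$. At a long step, $\delta_n=1$ and $\delta_{n+1}<\frac14$, so $w_n>3$. The following short step has $w_{n+1}=0$. Thus $Q=w_n(w_n-2)>0$ in (4.3), and the iterates diverge geometrically for all small $\omega$. With (1.4), the same stepsizes give $R$-linear convergence for every $\omega\le\frac18$, by Theorem 4.1. This does not contradict [11], whose stepsize rule never produces such a sequence.

**Example 5.2** (the order of the stepsizes matters). Concatenate the blocks $\Lambda\cdot(1,\,1/k,\,2^{-k})$ for $k\ge2$. The middle entry of the $k$th block gives $\pi_n\ge\Lambda^2/k$, so Theorem 3.1 (ii) applies. Now reverse each block. The $k$th block then contributes $O(k^{-2})$ to the series in Theorem 4.2 (ii). For small $\omega$, no choice of weights makes $x_n$ converge to the solution of (4.1).

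**Example 5.3** (the upper bound cannot be doubled). Let $C=\mathbb R$, $F(x)=2cx$ and $x_1=y_1=1$. Use (1.4) with $\lambda_0=0$, with $\lambda_n=1/(2c)$ for odd $n$, and with $\lambda_n=1/(4c)$ for even $n\ge2$. An odd iteration gives $y_{n+1}=0$ and $\delta_{n+1}=1$, and the next one gives $y_{n+2}=1$. Hence $x_n\equiv1$, although the only solution is $0$.

## 6. Conclusions

The coupling between weight and stepsizes introduced in [11] removes all restrictions on stepsize ratios when its case $\theta=1$ is delayed by one iteration. Among rules based on finitely many ratios, knowledge of $\lambda_n/\lambda_{n-1}$ is both necessary and sufficient for choosing $\delta_{n+1}$. The delayed rule also yields a self-adaptive method without the condition $\sum p_n<\infty$.

Two questions remain open. The best upper bound on the stepsizes in Algorithm 3.1 lies between $1/(4c)$ and $1/(2c)$, and we have not determined it. We also do not know whether $\sum\pi_n=\infty$ suffices for weak convergence in infinite dimension.
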